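# Barrier-damped gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a convex function over a bounded set that is accessible only through a $\nu$-self-concordant barrier, starting from its analytic center. The function is assumed to be defined on a larger set with a known prox-function. Our method keeps the optimal rates of projected gradient methods for smooth, nonsmooth and stochastic problems, but evaluates the barrier only $O^*(\sqrt\nu)$ times *in the whole run*. Between evaluations it minimizes sums of a convex quadratic and the outer prox-function.

We apply it to bilinear saddle-point problems with a barrier on one side and a prox-operation on the other, whose complexity was left open by Nesterov. The interior-point and gradient bounds add, rather than multiply. For arbitrary norms, $O^*(\sqrt\nu+N\min\{N,\sqrt\nu\})$ oracle calls suffice, where $N$ is the normalized inverse accuracy. For deterministic methods, the second term is optimal up to logarithms.

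**Keywords:** convex optimization, self-concordant barriers, gradient methods, saddle points, relative accuracy, stochastic optimization, lower complexity bounds.

## 1 Introduction

**Motivation.** In [13], Nesterov classified methods for the problem
$$\min_{x\in Q_p}\max_{w\in Q_d}\langle Ax,w\rangle \tag{1.1}$$
by the operation available on each set. Operation **L** is linear optimization. Operation **S** maximizes a linear function minus a strongly convex prox-function. Operation **B** evaluates a $\nu$-self-concordant barrier and its first two derivatives. Let $D_1,D_2$ be the prox-sizes of the sets. The six combinations stand as follows.

- $\mathbf{S}_p\cap \mathbf{S}_d$: $O(\|A\|\sqrt{D_1D_2}/\epsilon)$ steps [12].
- $\mathbf{S}_p\cap \mathbf{L}_d$: $O(\|A\|^2D_1D_2/\epsilon^2)$ steps.
- $\mathbf{B}_p\cap \mathbf{B}_d$: $O(\sqrt\nu\ln\frac\nu\epsilon)$ steps [15].
- $\mathbf{L}_p\cap \mathbf{L}_d$: open in [13], and later treated with a rate of order $1/\epsilon^2$ [3].
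- $\mathbf{B}_p\cap \mathbf{L}_d$: the barrier subgradient method of [13] solves a barrier subproblem at each of its $O^*(\nu/\epsilon^2)$ steps, for normalized data.
- $\mathbf{B}_p\cap \mathbf{S}_d$: left open in [13].

In the last case one can simulate every operation $\mathbf S_p$ by an interior-point method. This multiplies the first bound by the third. We show that their sum is enough.

1. A general accelerated scheme can be run with $O^*(\sqrt\nu)$ barrier calls in total, at the loss of a factor three in its accuracy bound (Theorem 2).
2. Given a prox-function on any set containing $Q_p$, the cases $\mathbf B_p\cap\mathbf S_d$ and $\mathbf B_p\cap\mathbf L_d$ need $O^*(\sqrt\nu)$ barrier calls. The bounds on dual calls are those of $\mathbf S_p\cap\mathbf S_d$ and $\mathbf S_p\cap\mathbf L_d$ (Theorem 3).
3. Without an outer prox-function, $\mathbf B_p\cap\mathbf S_d$ needs $O^*(\sqrt\nu+N\min\{N,\sqrt\nu\})$ calls, with $N$ defined in (4.3). Up to logarithms, the second term is necessary for deterministic methods (Theorems 4 and 5).
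4. The relative-scale subgradient bound of [13] extends to feasible sets that are not simple but have a barrier (Theorem 6).

We count oracle calls. The auxiliary problems are not counted. They consist in minimizing a known convex quadratic plus the outer prox-function, or the indicator of a known outer set. For a Euclidean prox-function they are linear systems (see the Appendix).

Other methods save on one of two oracles. The sliding schemes [8, 16] still access the feasible set a number of times polynomial in $1/\epsilon$. The method of [9] projects once, but evaluates a constraint at every step. The barrier method of [5] rarely inverts the Hessian, but needs the barrier gradient at every step. Proximal path-following [17] requires a prox-operation in the changing Hessian metric, which operation **S** does not provide. See also [18] for a hybrid method on symmetric cones.

Our scheme builds on the accelerated methods of [2, 7] and on the treatment of Hölder smoothness in [14]. The barrier acts in it like the Hessian-driven friction of [1]. The estimate of path length in Lemma 2 is in the spirit of [4]. The new ingredients are the placement of the barrier at the *averaged* point, with the prox-function at the extrapolated one, and a lazy model of the barrier that corrects its own errors.

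**Contents.** Section 2 describes the lazy model, and Section 3 the method. Section 4 treats (1.1). Section 5 deals with positive concave functions, and Section 6 with stochastic programming.

**Notation.** Let $E$ be a finite-dimensional space. The set $Q\subset E$ is convex and compact, with a $\nu$-self-concordant barrier $F$. As in [13], its analytic center $x_0$ is given. A *barrier call* returns $\nabla F(x)$ and $\nabla^2F(x)$. Put $\|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2}$, with dual norm $\|\cdot\|_x^*$.

We use the following standard facts [11, 15]. If $x\in\operatorname{int}Q$ and $\rho=\|y-x\|_x<1$, then $y\in\operatorname{int}Q$, the local norms at $x$ and $y$ agree within the factor $1/(1-\rho)$, and
$$\|\nabla F(y)-\nabla F(x)-\nabla^2F(x)(y-x)\|_x^*\le\tfrac{\rho^2}{1-\rho}.\tag{1.2}$$
For all $x,y\in\operatorname{int}Q$,
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\omega(\|y-x\|_x).\tag{1.3}$$
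Here $\omega(\rho)=\rho-\ln(1+\rho)\ge\frac{\rho^2}{2(1+\rho)}$, and $\omega(\rho)-a\rho\ge-a^2$ for $0\le a\le\frac12$.

For $x\in\operatorname{int}Q$ and $y\in Q$ we have $\|\nabla F(x)\|_x^*\le\sqrt\nu$, $\langle\nabla F(x),y-x\rangle\le\nu$, $\|y-x_0\|_{x_0}\le3\nu$, and
$$F(y+\alpha(x-y))\le F(x)+\nu\ln\tfrac1\alpha,\qquad 0<\alpha\le1.\tag{1.4}$$

For nonsmooth $f$, the symbol $\nabla f$ denotes a subgradient. Prox-functions are 1-strongly convex and have minimum zero. The notation $O^*$ hides powers of the logarithms of $\nu$, of the iteration count, and of $G/\epsilon$, with $G$ as in (3.2).

## 2 Lazy model of self-concordant barrier

Fix $r\in(0,\frac1{100}]$ and put $\eta=5r^2\le r/20$. A *model* is given by a center $c\in\operatorname{int}Q$ and a defect $e\in E^*$ with $\|e\|_c^*\le\eta$:
$$M(x)=\nabla F(c)+\nabla^2F(c)(x-c)+\left[1-\tfrac1r\|x-c\|_c\right]_+e.$$
The last term gradually removes the error inherited from the previous model.

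**Lemma 1** *For all $x,y\in E$,*
$$\langle M(x)-M(y),x-y\rangle\ge0.95\,\|x-y\|_c^2.\tag{2.1}$$
*If $\|x-c\|_c\le2r$, then $\|M(x)-\nabla F(x)\|_x^*\le\eta$, and for all $y\in\operatorname{int}Q$*
$$F(y)-F(x)-\langle M(x),y-x\rangle\ge\omega(\|y-x\|_x)-\eta\|y-x\|_x\ge-\eta^2.\tag{2.2}$$

**Proof:**
The last term of $M$ has Lipschitz constant at most $\eta/r\le0.05$. This gives (2.1).

Let $\rho=\|x-c\|_c$. By (1.2),
$$\|M(x)-\nabla F(x)\|_x^*\le\tfrac1{1-\rho}\left(\tfrac{\rho^2}{1-\rho}+\left[1-\tfrac\rho r\right]_+\eta\right).$$
For $r\le\rho\le2r$, the right-hand side is at most $4r^2/0.98^2\le\eta$. For $\rho\le r$, it is at most $\eta$ because $\frac\rho{1-\rho}\le5r(1-r)$. Now (2.2) follows from (1.3). $\square$

So, at any point $x$ with $\|x-c\|_c\le2r$, we can *recenter*: we take $x$ as the new center and $M(x)-\nabla F(x)$ as the new defect. This costs one barrier call and leaves the value $M(x)$ unchanged.

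A *state* consists of a model, a point $x$ with $\|x-c\|_c<r$, and the vector $s=M(x)$. Let $q$ be a closed proper convex function with $q(x)<\infty$. For $t>0$, denote by $z(t)$ the solution of
$$s\in M(z)+t\,\partial q(z),\tag{2.3}$$
where $s$ is fixed and $M$ is the current model.

This solution exists and is unique. Indeed, consider the points
$$z^\theta=\arg\min_z\left\{tq(z)+\langle\nabla F(c)+\theta e-s,z\rangle+\tfrac12\|z-c\|_c^2\right\}.\tag{2.4}$$
They satisfy $\|z^\theta-z^{\theta'}\|_c\le\eta|\theta-\theta'|$. Hence $\theta\mapsto[1-\frac1r\|z^\theta-c\|_c]_+$ is a contraction of $[0,1]$, and its fixed point gives $z(t)$.

> **Procedure Move$(q)$.** Set $z_0=x$, $t_0=0$. For $i=1,2,\dots$:
>
> **1.** If $\|z(1)-c\|_c\le2r$, set $t_i=1$. Otherwise find $t_i\in(t_{i-1},1)$ with $\|z(t_i)-c\|_c=2r$.
>
> **2.** Set $z_i=z(t_i)$ and $\rho_i=\|z_i-z_{i-1}\|_c$.
>
> **3.** If $\|z_i-c\|_c\ge r$, recenter at $z_i$.
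>
> **4.** If $t_i=1$, stop with $x^+=z_i$ and $s^+=M(z_i)$.

We call $\ell=\sum_i\rho_i$ the *length* of the move.

**Lemma 2** *The procedure is well defined and finite. It ends in a state with $s-s^+\in\partial q(x^+)$. There is a number $\sigma\ge0$ such that*
$$F(x^+)-F(x)-\langle s,x^+-x\rangle\ge0.3\sigma-1.02\,\eta\sqrt\sigma,\tag{2.5}$$
$$\langle s^+-s,x^+-x\rangle\ge0.3\sigma.\tag{2.6}$$
*If $\Delta\ge1$ and $q(x)-q(z)\le\Delta$ whenever $\|z-x\|_x\le\frac12$, then also*
$$\ell^2\le\sigma\ln\tfrac{3\Delta}{r^2}.\tag{2.7}$$

**Proof:**
By (2.1) and monotonicity of $\partial q$, for a fixed model we have
$$0.95\,\|z(t')-z(t)\|_c\le\left|1-\tfrac{t'}t\right|\cdot\|s-M(z(t))\|_c^*.$$
Thus $z(\cdot)$ is continuous. For the initial model,
$$0.95\,\|z(t)-x\|_c^2\le\langle M(z(t))-s,z(t)-x\rangle\le t\,[q(x)-q(z(t))].\tag{2.8}$$
Since $q$ has an affine minorant, $z(t)\to x$ as $t\to0$. For each later model, $z(t_{i-1})=z_{i-1}=c$. Hence $t_i$ always exists.

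Note that $\rho_1\le3r$, that $\rho_i\le2r$ for $i\ge2$, and that $\rho_i\ge r$ at every non-final step.

Put $h_i=z_i-z_{i-1}$, $p_i=M(z_i)-s$ and $\gamma_i=1-t_{i-1}/t_i$. Here $M(z_i)$ is the value at the moment when $z_i$ is reached. By (2.1), $\langle p_i-p_{i-1},h_i\rangle\ge0.95\rho_i^2$. For $i\ge2$, monotonicity of $\partial q$ gives $\langle p_i,h_i\rangle\le\frac{t_i}{t_{i-1}}\langle p_{i-1},h_i\rangle$. Therefore
$$\langle p_{i-1},h_i\rangle\ge0.95\left(\tfrac1{\gamma_i}-1\right)\rho_i^2.$$
This also holds for $i=1$, where both sides vanish.

Apply (2.2) at $z_{i-1}$ with $y=z_i$, using $0.99\rho_i\le\|h_i\|_{z_{i-1}}\le\rho_i/0.99$. We get
$$F(z_i)-F(z_{i-1})-\langle s+p_{i-1},h_i\rangle\ge0.47\rho_i^2-1.02\,\eta\rho_i.$$
Adding the last two inequalities gives
$$F(z_i)-F(z_{i-1})-\langle s,h_i\rangle\ge0.47\,\tfrac{\rho_i^2}{\gamma_i}-1.02\,\eta\rho_i.\tag{2.9}$$

At a non-final step, the right-hand side of (2.9) is at least $0.4r^2$. So, after $j$ such steps, (2.2) yields
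$$0.4jr^2\le\langle p_j,z_j-x\rangle+\eta^2\le t_j[q(x)-q(z_j)]+\eta^2.$$
Since $q$ is bounded below on $Q$, the procedure stops, say after $m$ steps. Define $\sigma=\sum_{i=1}^m\rho_i^2/\gamma_i$.

If $m=1$, then $\sigma=\ell^2$. In this case (2.5) follows from (2.9), inequality (2.6) follows from (2.1), and (2.7) is trivial.

Let $m\ge2$. Then $\sigma\ge r^2$ and $\ell\le3\sum_{i<m}\rho_i\le3\sigma/r$. Summing (2.9), we obtain
$$F(x^+)-F(x)-\langle s,x^+-x\rangle\ge(0.47-0.153)\sigma,$$
which implies (2.5). By (2.2) at $x^+$,
$$\langle s^+,x^+-x\rangle\ge F(x^+)-F(x)-\eta^2.$$
Since $\eta^2\le\sigma/400$, we get (2.6). Finally,
$$\ell^2\le\sigma\sum_i\gamma_i\le\sigma\left(1+\ln\tfrac1{t_1}\right),$$
and $t_1\ge0.95r^2/\Delta$ by (2.8). $\square$

## 3 Barrier-damped scheme

Let $d$ be a closed convex function with domain $W\supseteq Q$. Assume that $\min d=d(v_0)=0$ and that $d\le D$ on $Q$. Choose $\beta>0$, weights $\lambda_k>0$, and coefficients $\tau_k\in(0,1]$ with $\tau_1=1$. Denote
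$$\bar\lambda_k=\sum_{i=1}^k\lambda_i,\qquad H=\sum_{k=1}^T\tau_k.$$

> **Initialization:** Take the state $c=x=x_0$, $e=0$, $s_0=0$.
>
> **Iteration** $(1\le k\le T)$: $\hspace{14em}$ (3.1)
>
> **1.** Obtain a vector $g_k\in E^*$. Define $V_k(x)=x_{k-1}+\frac1{\tau_k}(x-x_{k-1})$ and
> $$q_k(x)=\langle s_{k-1},x\rangle+\tfrac1\beta\Big[\sum_{i=1}^k\lambda_i\langle g_i,x\rangle+\tau_k\,d(V_k(x))\Big].$$
> **2.** Compute $(x_k,s_k)$ by Move$(q_k)$, and set $v_k=V_k(x_k)$.

All points $x_k$ belong to $\operatorname{int}Q$. By Lemma 2,
$$x_k=(1-\tau_k)x_{k-1}+\tau_kv_k,\qquad\zeta_k\overset{\rm def}{=}-\sum_{i=1}^k\lambda_ig_i-\beta s_k\in\partial d(v_k).$$
For $d\equiv0$ and $s_k=\nabla F(x_k)$, the last relation defines the method of [13]. In our scheme the points $v_k$ may leave $Q$ and move quickly, while the barrier sees only their average.

Assume that
$$\langle g_k,x-x'\rangle\le G,\qquad x,x'\in Q,\quad 1\le k\le T.\tag{3.2}$$
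Let $\ell_k$ and $\sigma_k$ correspond to the $k$th move. Put
$$R_k(u)=d(u)-d(v_k)-\langle\zeta_k,u-v_k\rangle\ge0,\qquad B_k=R_{k-1}(v_k),$$
$$\Sigma=\sum_{k=1}^T\frac{\sigma_k}{\tau_k},\qquad\Lambda=\ln\left[\frac3{r^2}\left(\frac{\bar\lambda_TG+D}\beta+\sqrt\nu\right)\right].$$

**Theorem 1** *For any vectors $g_k$ satisfying (3.2) and any $u\in\operatorname{int}Q$,*
$$\sum_{k=1}^T\big[\lambda_k\langle g_k,v_k-u\rangle+B_k\big]+\tfrac\beta5\Sigma\le d(u)+\beta\left[F(u)-F(x_0)+100r^4H\right].\tag{3.3}$$
*Moreover, $\ell_k^2\le\Lambda\sigma_k$, and the number of barrier calls is at most*
$$1+\tfrac1r\sqrt{\Lambda H\Sigma}.\tag{3.4}$$

**Proof:**
We have $\lambda_kg_k=\zeta_{k-1}-\zeta_k-\beta(s_k-s_{k-1})$. Therefore
$$\lambda_k\langle g_k,v_k-u\rangle+B_k=R_{k-1}(u)-R_k(u)-\beta\langle s_k-s_{k-1},v_k-u\rangle.$$
Put $\Pi_k=F(u)-F(x_k)-\langle s_k,u-x_k\rangle$. Since $v_k=x_k+(\frac1{\tau_k}-1)(x_k-x_{k-1})$,
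$$\begin{aligned}
\langle s_k-s_{k-1},v_k-u\rangle
&=\Pi_k-\Pi_{k-1}+\big[F(x_k)-F(x_{k-1})-\langle s_{k-1},x_k-x_{k-1}\rangle\big]\\
&\qquad+\left(\tfrac1{\tau_k}-1\right)\langle s_k-s_{k-1},x_k-x_{k-1}\rangle\\
&\overset{(2.5),(2.6)}{\ge}\Pi_k-\Pi_{k-1}+0.3\tfrac{\sigma_k}{\tau_k}-1.02\,\eta\sqrt{\sigma_k}\\
&\ge\Pi_k-\Pi_{k-1}+\tfrac{\sigma_k}{5\tau_k}-3\eta^2\tau_k.
\end{aligned}$$
Sum over $k$. We have $R_0(u)=d(u)$, $\Pi_0=F(u)-F(x_0)$, and $\Pi_T\ge-\eta^2$ by (2.2). Since $\eta^2(1+3H)\le100r^4H$, we obtain (3.3).

By Lemma 1, $\|s_{k-1}\|^*_{x_{k-1}}\le\sqrt\nu+\eta$. Hence, for $\|z-x_{k-1}\|_{x_{k-1}}\le\frac12$,
$$q_k(x_{k-1})-q_k(z)\le\sqrt\nu+\tfrac1\beta(\bar\lambda_TG+D).$$
So $\ell_k^2\le\Lambda\sigma_k$ by (2.7).

A model is replaced only after the point has travelled a distance of at least $r$ in its norm. Thus there are at most $\frac1r\sum_k\ell_k$ recenterings. It remains to note that $\sum_k\sqrt{\sigma_k}\le\sqrt{H\Sigma}$. $\square$

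The gain comes from the factor $1/\tau_k$ in $\Sigma$. For $\tau_k$ of order $1/k$, the sum $H$ is only logarithmic in $T$.

Consider now the problem $f_*=\min_Qf$, where $f$ is convex and subdifferentiable on $W$. Choose
$$\tau_k=\lambda_k/\bar\lambda_k,\qquad y_k=(1-\tau_k)x_{k-1}+\tau_kv_{k-1},\qquad g_k=\nabla f(y_k).\tag{3.5}$$
Denote $l_k(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle$ and $\hat f=\bar\lambda_T^{-1}\sum_k\lambda_kl_k$. Then $\hat f\le f$. Suppose that we can guarantee
$$\bar\lambda_k[f(x_k)-l_k(x_k)]\le B_k+\epsilon_k,\qquad D+\sum_{k=1}^T\epsilon_k\le\Omega,\tag{3.6}$$
with $\epsilon_k\ge0$ and $\Omega>0$. This is the usual condition under which accelerated methods with exact prox-steps on $Q$ reach accuracy $\Omega/\bar\lambda_T$.

**Theorem 2** *Let (3.2), (3.5) and (3.6) hold. Put $\epsilon=3\Omega/\bar\lambda_T$, and enlarge $G$ if necessary so that $G\ge\epsilon$. Choose*
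$$r=\tfrac1{100},\qquad\Gamma=\nu\ln\tfrac{3G}\epsilon+H,\qquad\beta=\Omega/\Gamma.$$
*Then $f(x_T)-f_*\le f(x_T)-\min_Q\hat f\le\epsilon$. The number of barrier calls is at most $1+100\sqrt{15\Lambda H\Gamma}$. If $\tau_k\le2/k$, this number is*
$$O\left(\sqrt\nu\,\ln^{3/2}\tfrac{2\nu TG}\epsilon\right).\tag{3.7}$$

**Proof:**
Let $\hat x$ minimize $\hat f$ on $Q$, and put $u=\hat x+\frac\epsilon{3G}(x_0-\hat x)$. Then $\hat f(u)\le\hat f(\hat x)+\epsilon/3$. By (1.4), the right-hand side of (3.3) is at most $D+\beta\Gamma$.

Since $\bar\lambda_kx_k=\bar\lambda_{k-1}x_{k-1}+\lambda_kv_k$ and $l_k\le f$, condition (3.6) gives
$$\bar\lambda_kf(x_k)\le\bar\lambda_{k-1}f(x_{k-1})+\lambda_kl_k(u)+\lambda_k\langle g_k,v_k-u\rangle+B_k+\epsilon_k.\tag{3.8}$$
Summing and using (3.3), we get
$$\bar\lambda_T\left[f(x_T)-\hat f(\hat x)\right]+\tfrac\beta5\Sigma\le3\Omega.\tag{3.9}$$
Both terms on the left are nonnegative, because $x_T\in Q$. This proves the accuracy bound and shows that $\Sigma\le15\Gamma$. Now apply (3.4). For (3.7), note that $\Lambda\le\ln\frac{15\Gamma G}{r^2\epsilon}$ and $H\le2+2\ln T$. $\square$

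**Corollary 1** *Let $d$ be a prox-function for a norm $\|\cdot\|$, and let (3.2) hold. Assume that for some $\kappa\in[0,1]$ and $L>0$,*
$$f(y')\le f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac L{1+\kappa}\|y'-y\|^{1+\kappa},\qquad y,y'\in W.$$
*Then $T$ gradients and $O^*(\sqrt\nu)$ barrier calls suffice for*
$$f(x_T)-\min_Q\hat f\le\frac{24\,L\,D^{(1+\kappa)/2}}{T^{(1+3\kappa)/2}}.$$

**Proof:**
Take $\lambda_k=\frac k{2L}(D/T^3)^{(1-\kappa)/2}$, so that $\tau_k=\frac2{k+1}$. Let $\rho=\|v_k-v_{k-1}\|$. Then $\|x_k-y_k\|=\tau_k\rho$ and $B_k\ge\rho^2/2$. By Young's inequality,
$$\bar\lambda_k\tfrac L{1+\kappa}(\tau_k\rho)^{1+\kappa}\le\tfrac1{1+\kappa}\left(\tfrac DT\right)^{(1-\kappa)/2}\rho^{1+\kappa}\le B_k+\tfrac DT.\tag{3.10}$$
So (3.6) holds with $\Omega=2D$. $\square$

## 4 Complexity of saddle-point problems

Let $Q=Q_p$, and let $Q_d$ be convex and compact. A feasible pair $(x,w)$ is an *$\epsilon$-solution* of (1.1) if
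$$\max_{w'\in Q_d}\langle Ax,w'\rangle-\min_{x'\in Q_p}\langle Ax',w\rangle\le\epsilon.$$
We assume that a bound $G\ge\epsilon$ on $\langle A(x-x'),w\rangle$, for $x,x'\in Q_p$ and $w\in Q_d$, is known. It enters only under logarithms.

If $Q_d$ has a prox-function $d_2\le D_2$, define
$$f_\mu(x)=\max_{w\in Q_d}\{\langle Ax,w\rangle-\mu d_2(w)\},\qquad\mu=\tfrac\epsilon{2D_2}.$$
One operation **S** gives the maximizer $w(x)$ and the gradient $A^*w(x)$. By [12],
$$f_\mu(y')\le f_\mu(y)+\langle\nabla f_\mu(y),y'-y\rangle+\tfrac1{2\mu}\|A(y'-y)\|_*^2.\tag{4.1}$$
For $f=f_\mu$, put $\bar w=\bar\lambda_T^{-1}\sum_k\lambda_kw(y_k)$. Then $\hat f(x)\le\langle Ax,\bar w\rangle$. Hence $(x,\bar w)$ is an $\epsilon$-solution as soon as
$$f_\mu(x)-\min_Q\hat f\le\epsilon/2.\tag{4.2}$$

### 4.1 Additive bounds

**Theorem 3** *Let $d$ be a known prox-function on a set $W\supseteq Q_p$, with $d\le D_1$ on $Q_p$. An $\epsilon$-solution can be found with $O^*(\sqrt\nu)$ barrier calls and either*

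- *$\lceil10\|A\|\sqrt{D_1D_2}/\epsilon\rceil$ operations* **S** *on $Q_d$, or*
- *$\lceil576\|A\|^2D_1(\operatorname{diam}Q_d)^2/\epsilon^2\rceil$ operations* **L** *on $Q_d$.*

**Proof:**
In the first case, apply Corollary 1 to $f_\mu$ with $\kappa=1$ and $L=\|A\|^2/\mu$. This gives (4.2).

In the second case, apply it to $f(x)=\max_{w\in Q_d}\langle Ax,w\rangle$ with $\kappa=0$ and $L=\|A\|\operatorname{diam}Q_d$. Here $\hat f(x)=\langle Ax,\bar w\rangle$. $\square$

### 4.2 Arbitrary norms

The dual norm need not match any good primal prox-function. In this case the natural parameters are
$$V\ge\max_{x\in Q_p}\|A(x-x_0)\|_*,\qquad N=\tfrac1\epsilon V\sqrt{D_2}.\tag{4.3}$$
We assume that $A$, the norm and $V$ are known, and that $N\ge1$.

**Theorem 4** *An $\epsilon$-solution can be found with $O^*(N\min\{N,\sqrt\nu\})$ operations* **S** *and $O^*(\sqrt\nu+N\min\{N,\sqrt\nu\})$ barrier calls. If $N\le\sqrt\nu$, then $O^*(\sqrt\nu)$ barrier calls suffice.*

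**Proof:**
Let $N\le\sqrt\nu$. Take for $d$ the indicator of $W=\{x:\|A(x-x_0)\|_*\le V\}$, with $v_0=x_0$ and $\lambda_k=k$. By (4.1), condition (3.6) holds for $f_\mu$ with $\epsilon_k=4V^2/\mu$ and $\Omega=4TV^2/\mu$. Theorem 2 gives (4.2) for $T=\lceil96N^2\rceil$.

Let $N>\sqrt\nu$. Now the barrier itself can serve as the prox-function of a standard accelerated method [2], and we only have to count the barrier calls. Run (3.1) with $d\equiv0$, $v_0=x_0$, $\tau_k=1$ and $\lambda_k=k$. Then $v_k=x_k$ and $H=T$. Take $g_k=\nabla f_\mu(y_k)$, where $\bar x_0=x_0$ and
$$y_k=\bar x_{k-1}+\tfrac2{k+1}(x_{k-1}-\bar x_{k-1}),\qquad\bar x_k=\bar x_{k-1}+\tfrac2{k+1}(x_k-\bar x_{k-1}).$$
Set
$$r=\tfrac1{100}\left(\tfrac\nu T\right)^{1/4},\qquad\Gamma=\nu\left(1+\ln\tfrac{4G}\epsilon\right),\qquad\beta=\tfrac{\epsilon\bar\lambda_T}{4\Gamma}.$$
Since $\Lambda$ is logarithmic in $T$, we can choose $T=O^*(N\sqrt\nu)$ with $T\ge\nu$ and $T^2\ge160N^2\Lambda\Gamma$. Then $\beta\ge10V^2\Lambda/\mu$.

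If $\|h\|_c=1$, then $c\pm h\in Q$, and so $\|Ah\|_*\le V$. Consequently $\|A(x_k-x_{k-1})\|_*\le V\ell_k$. By (4.1),
$$\bar\lambda_k[f_\mu(\bar x_k)-l_k(\bar x_k)]\le\tfrac1\mu V^2\ell_k^2\le\tfrac\beta{10}\sigma_k.$$
Thus (3.8) holds for the sequence $\bar x_k$, with $\epsilon_k=\beta\sigma_k/10$. Take $u=\hat x+\frac\epsilon{4G}(x_0-\hat x)$ and use (3.3). We obtain
$$\bar\lambda_T\left[f_\mu(\bar x_T)-\min_Q\hat f\right]+\tfrac\beta{10}\Sigma\le2\beta\Gamma=\tfrac\epsilon2\bar\lambda_T.$$
This gives (4.2) and $\Sigma\le20\Gamma$. By (3.4), the number of barrier calls is $O^*(\nu^{1/4}T^{3/4})\le O^*(T)$. $\square$

### 4.3 Lower bound

We adapt the resisting oracle of [10, 6]. The offsets are placed in the prox-function, so that the argument works for queries of any magnitude.

**Theorem 5** *Let $\nu\ge1$ be an integer and $N\ge4$. Consider a deterministic method for the problems of Section 4.2, in all dimensions, with $V\sqrt{D_2}/\epsilon\le N$. In the worst case it needs $\Omega(N\min\{N,\sqrt\nu\}/\ln N)$ operations* **S**, *even if it knows $Q_p$ and $F$ completely.*

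**Proof:**
Fix $T\ge1$. Let $Q_p$ be the product of $\nu$ unit Euclidean balls in $R^{2T}$, with the $\nu$-self-concordant barrier $-\sum_j\ln(1-\|x^{(j)}\|_2^2)$. Take $A=I$ and $\|w\|=\sum_j\|w^{(j)}\|_2$. Then $V=1$.

Let $Q_d$ be the convex hull of orthonormal vectors $u_1,\dots,u_T$, placed in the $\nu$ blocks cyclically. For $w=\sum_i\xi_iu_i\in Q_d$ define, up to an additive constant,
$$d_2(w)=2\sum_{i=1}^T\left(\xi_i+\tfrac1T\right)\ln(1+T\xi_i)+3\ln(1+T)\sum_{i=1}^Ti\,\xi_i.$$
Since $\sum_i(\xi_i+\frac1T)=2$, the Cauchy–Schwarz inequality shows that $d_2$ is 1-strongly convex for $\|\xi\|_1$. Hence it is also 1-strongly convex for $\|w\|$. Its range is at most $D_2=4T\ln(1+T)$. Moreover, $\partial d_2/\partial\xi_j>\partial d_2/\partial\xi_k$ on the simplex whenever $j>k$.

Suppose the method makes at most $T-1$ queries. We may assume that it makes exactly $T-1$, and we treat its primal output as the $T$th. After the $k$th query, choose $u_k$ in its block, orthogonal to the first $k$ queries and to $u_1,\dots,u_{k-1}$.

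Then the $k$th query is orthogonal to all $u_j$ with $j\ge k$. So the corresponding maximizer has $\xi_j=0$ for $j>k$: otherwise, shifting weight from $j$ to $k$ would improve it. Thus the answers do not depend on the later choices.

The output $x$ satisfies $\max_w\langle x,w\rangle\ge\langle x,u_T\rangle=0$. On the other hand, the point $-\lceil T/\nu\rceil^{-1/2}\sum_iu_i$ is feasible and has value $-\lceil T/\nu\rceil^{-1/2}$. So the method fails for $\epsilon=\frac12\lceil T/\nu\rceil^{-1/2}$. For this accuracy,
$$V^2D_2/\epsilon^2=16\,T\lceil T/\nu\rceil\ln(1+T).$$
It remains to take the largest $T$ for which this quantity is at most $N^2$. $\square$

For $\nu=1$ both norms are Euclidean. Hence the number of operations **S** in Theorem 3 is also optimal for deterministic methods, up to a logarithm.

## 5 Maximizing positive concave functions

Let $K$ be a closed convex set without straight lines, with a known $\vartheta$-self-concordant barrier $\Phi$. Let $\psi$ be concave and continuous on $K$, and positive on its interior. Consider
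$$\psi_*=\max\{\psi(x):x\in Q\},\qquad Q=\hat P\cap K,$$
where $Q$ is compact with nonempty interior.

The method of [13] minimizes a linear function plus $\Phi$ over $\hat P$ at every step. We assume only that $\hat P$ has a $\hat\nu$-self-concordant barrier $\hat F$. Put
$$F=\hat F+b\Phi,\qquad b=\max\{1,\hat\nu/\vartheta\}.$$
This is a barrier for $Q$ with $\nu\le2\hat\nu+\vartheta$. As before, its minimizer $x_0$ is given.

**Theorem 6** *Let $0<\delta\le\frac12$. A point $x\in Q$ with $\psi(x)\ge e^{-7\delta}\psi_*$ can be found with*
$$T=\left\lceil\vartheta\left(1+\ln\tfrac1\delta\right)/\delta^2\right\rceil$$
*evaluations of $\psi$ and its subgradient, and $O^*(\sqrt{\hat\nu+\vartheta})$ calls to $\hat F$. The auxiliary problems involve only $K$, $\Phi$ and convex quadratics.*

**Proof:**
Let $\pi(x)=x+\delta(x_0-x)$. On $W=K$ define
$$f(v)=-\ln\psi(\pi(v)),\qquad d(v)=\Phi(\pi(v))-\Phi(x_0)-\langle\nabla\Phi(x_0),\pi(v)-x_0\rangle.$$
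Then $v_0=x_0$. Since $-\nabla\Phi(x_0)=\frac1b\nabla\hat F(x_0)$, the linear part of $d$ is at most $\hat\nu/b\le\vartheta$ on $Q$. By (1.4), we can take $D=\vartheta(1+\ln\frac1\delta)$. Note that $1\le D\le T\delta^2$.

Run (3.1) with $\lambda_k=\delta$, $\tau_k=1/k$, $g_k=\nabla f(v_{k-1})$, $r=\frac1{100}$, and
$$\beta=T\delta^2/\Gamma,\qquad\Gamma=\nu\ln\tfrac1\delta+H.$$

Let $l$ be the linearization of $\psi$ at $\pi(v_{k-1})$. It is nonnegative on $K$, and hence on every unit Dikin ellipsoid of $\Phi$ or $F$. As in [13, Lemma 4], the local norm of $\nabla l$ at any interior point is at most the value of $l$ there. In particular, $l\le4\nu\,l(x_0)$ on $Q$. Also $l(\pi(v_{k-1}))\ge\delta\,l(x_0)$. So (3.2) holds with $G=4\nu/\delta$.

Let $\rho$ be the length of $\pi(v_k)-\pi(v_{k-1})$ in the local norm of $\Phi$ at $\pi(v_{k-1})$. Then $\langle g_k,v_k-v_{k-1}\rangle\ge-\rho$, and $B_k\ge\omega(\rho)$ by (1.3). Therefore
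$$\delta\langle g_k,v_k-u\rangle+B_k\ge\delta[f(v_{k-1})-f(u)]-\delta^2.$$

Take $u=\pi(x_*)$, where $x_*$ is a maximizer. Then $f(u)\le-\ln\psi_*+3\delta$. Furthermore, $x_T=\frac1T\sum_{k=1}^Tv_k$ and $f(v_T)-f(v_0)\le\ln\frac1\delta$. By convexity of $f$ and (3.3),
$$\delta T\,[f(x_T)+\ln\psi_*]+\tfrac\beta5\Sigma\le D+\beta\Gamma+\delta\ln\tfrac1\delta+4T\delta^2\le7T\delta^2.$$
Both terms on the left are nonnegative. So $x=\pi(x_T)$ is the required point, and $\Sigma\le35\Gamma$. It remains to apply (3.4). $\square$

## 6 Stochastic programming

### 6.1 Random subgradients

Let $d$ be a prox-function on a bounded set $W\supseteq Q$, and let $f$ be convex and $L_0$-Lipschitz on $W$. Suppose that in (3.5) we observe only a random vector $g_k$, with $\|g_k\|_*\le L_0$ and conditional mean $\nabla f(y_k)$.

**Theorem 7** *With $T$ samples, scheme (3.1) achieves $\mathcal E f(x_T)-f_*\le96L_0\sqrt{D/T}$. The expected number of barrier calls is $O^*(\sqrt\nu)$.*

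**Proof:**
Use the parameters of Corollary 1 with $\kappa=0$, $L=4L_0$ and $G\ge L_0\operatorname{diam}Q$. Take the nonrandom point $u=x_*+\frac\epsilon{3G}(x_0-x_*)$, where $x_*$ is a minimizer.

With $\rho=\|v_k-v_{k-1}\|$, we have $\bar\lambda_k[f(x_k)-l_k(x_k)]\le2L_0\lambda_k\rho$ and
$$\langle\nabla f(y_k)-g_k,v_k-u\rangle\le\langle\nabla f(y_k)-g_k,v_{k-1}-u\rangle+2L_0\rho.$$
The first term on the right has mean zero. By (3.10), $4L_0\lambda_k\rho\le B_k+D/T$. So (3.8) holds in expectation. Since $l_k(u)\le f(u)\le f_*+\epsilon/3$, inequality (3.9) also holds in expectation, with $f_*$ in place of $\hat f(\hat x)$. Hence $\mathcal E\Sigma\le15\Gamma$, and we conclude by (3.4) and Jensen's inequality. $\square$

### 6.2 Discussion

Let $Q\subset R^n$ be defined by a linear matrix inequality of order $m$. In the setting of Theorem 7, we use of order $1/\epsilon^2$ samples, and all averaged iterates are strictly feasible. Yet the constraint matrices are read only $O^*(\sqrt m)$ times on average. Up to logarithms, this is the classical cost of a single projection onto $Q$.

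The results have three limitations.

- The objective is evaluated on $W$, and not only on $Q$. For (1.1) this is no restriction.
- We prove no lower bound on barrier calls. Since linear minimization over $Q$ is a special case, a smaller power of $\nu$ in (3.7) would improve the bound of [15].
- When the barrier of $Q$ must also serve as the prox-function, as in the second case of Theorem 4, we do not reduce the number of its evaluations to $O^*(\sqrt\nu)$. In that case we prove near-optimality only for the number of operations **S** and for the total number of calls.

## 7 Appendix: Auxiliary computations in the Euclidean case

Let $W=R^n$ and $d(v)=\frac12\|v-x_0\|_2^2$. This choice is always available in Theorem 3, with the Euclidean norm on the primal space. Then $q_k$ is quadratic, and (2.4) becomes
$$z^\theta=c+\left[\nabla^2F(c)+\tfrac t{\beta\tau_k}I\right]^{-1}\big(s_{k-1}-\nabla F(c)-\theta e-t\nabla q_k(c)\big).$$
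At each recentering we compute the spectral decomposition of $\nabla^2F(c)$. A change to its eigenbasis costs $O(n^2)$ operations. After that, each pair $(t,\theta)$ is processed in $O(n)$ operations.

For $t=1$, the required $\theta$ is either zero or a root of the quadratic equation $\|z^\theta-c\|_c^2=r^2(1-\theta)^2$. At a non-final step of Move we have $\theta=0$. Then $t_i$ is a root of the scalar equation $\|z^0-c\|_c=2r$, as in trust-region methods.

Thus, apart from the oracles, the whole run requires $O^*(\sqrt\nu)$ spectral decompositions and scalar equations, and $O(n^2)$ further operations per iteration.
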